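\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\Bt}{B_{\textnormal{train}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

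\begin{document}
\title{How Many Refits Does It Take to Certify Algorithmic Stability?\\ Sharp Budget Thresholds for Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo and Barber showed that, with limited data, no assumption-free test can reliably certify that a black-box algorithm is stable at sample size $n$, provided that the training budget is small compared with the feature space or the response space. We show that this barrier can persist for exponentially larger budgets, and we locate the point where it ends. For every distribution on a space of $K$ points, and any number $N\in[n/2,n]$ of observations, we determine the logarithm of the required number of refits up to constant factors. The impossibility result holds at every stable algorithm. For the uniform distribution on $K\le n^2$ points, the required number is $\exp(\Theta(K^{1/2}))$ when $N=0.99n$ and $\exp(\Theta(K^{1/4}))$ when $N=n$. When $N=1.01n$, polynomially many refits suffice. For binary classification with continuous features, noisy labels, $n$ labeled points and unlimited unlabeled data, the required number is $\exp(\Theta(\sqrt n))$.
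\end{abstract}

\section{Introduction}\label{sec:intro}
A learning algorithm $\cA$ turns a training set of points in $\cZ=\cX\times\cY$ into a prediction rule $\cX\to\bbR$. It is \emph{stable} if deleting one training point rarely has much effect on a prediction. Stability is an assumption behind generalization bounds \citep{BE02} and behind coverage guarantees for the jackknife \citep{BCRT21}. When $\cA$ is too complicated to analyze, one would like to check this assumption by running it.

\citet{KB23} proved that on uncountable data spaces such a check has little power unless the number $N$ of observations is much larger than the training size $n$. \citet{LB24} extended this statistical limit to finite spaces, for tests that pass at most $\Bt$ points in total to $\cA$. Their argument hides the instability at one value of $X$ or $Y$ that the test never tries, so it needs $\Bt<|\cX|$ or $\Bt<|\cY|$. They leave the power attainable with larger budgets as an open question. If $|\cX|,|\cY|\le n$, a single fit of size $n$ already takes us outside the range of their statistical limit.

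This raises the question that we study here: how much computation does it take to make up for a shortage of data?

\subsection{Overview of contributions}
We attach an explicit number $\Lambda$ to each distribution on a space of $K$ points. For $N\le n$, Theorem~\ref{thm:hard} extends the statistical limit, up to an arbitrarily small additive error, to budgets of order $n(K+e^{c\Lambda})$. Theorem~\ref{thm:test} gives a valid test that overcomes the limit with budget $n(K+e^{\Lambda})^C$ when $N\ge n/2$. The exponent is therefore of the right order for each individual distribution. Theorem~\ref{thm:test} also shows that the required budget drops to a polynomial once $N$ exceeds $n$ by a fixed proportion.

\paragraph{Organization.} Section~\ref{sec:background} fixes the setting and recalls the known bounds. Section~\ref{sec:main} states our results, Section~\ref{sec:discussion} discusses them, and Section~\ref{sec:proof} proves Theorem~\ref{thm:hard}. The Appendix contains an extension to unlimited unlabeled data and the remaining proofs.

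\section{Background and problem setup}\label{sec:background}
We work in the framework of \citet{LB24}. An algorithm maps a data set $\cD$ and a seed $\xi\in[0,1]$ to a function $\cA(\cD;\xi):\cX\to\bbR$. All algorithms are measurable and symmetric, meaning that reordering $\cD$ does not change the law of the output when $\xi\sim\mathrm{Unif}[0,1]$. An algorithm that ignores $\xi$ is deterministic. We write $\cD_\pi$ for $\cD$ reordered by a permutation $\pi$, and $\cD^-$ for $\cD$ without its last point.

\subsection{Stability and the testing problem}
Fix $n\ge2$, $\epsilon\ge0$, $\delta\in[0,1)$ and $\alpha\in(0,1)$.
\begin{Definition}[Algorithmic stability]
Let $\cD_n\sim P^n$, $X\sim P_X$ and $\xi\sim\mathrm{Unif}[0,1]$ be independent, and put
\[\delta^*(\cA,P)=\bbP\{|\cA(\cD_n;\xi)(X)-\cA(\cD_n^-;\xi)(X)|>\epsilon\}.\]
The pair $(\cA,P)$ is stable if $\delta^*(\cA,P)\le\delta$, and unstable otherwise.
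\end{Definition}
A test receives $N_\ell$ labeled points from $P$ and $N_u$ unlabeled points from $P_X$, all independent. We set $N=N_\ell+N_u$. Its output is $\hT(\cA)\in\{0,1\}$, where $1$ certifies stability. The test is \emph{valid} if
\begin{equation}\label{eq:valid}
\bbP_P\{\hT(\cA)=1\}\le\alpha\quad\text{for every unstable pair }(\cA,P).
\end{equation}

\subsection{Black-box tests with a training budget}
\begin{Definition}[Black-box test]
A black-box test with budget $\Bt$ makes a finite sequence of calls $\cA(\cD^{(r)};\xi^{(r)})$ with $\sum_r|\cD^{(r)}|\le\Bt$, and sees each fitted function in full. Each call, the decision to stop, and the output may depend on the data, on the earlier calls and their results, and on independent randomness.
\end{Definition}
We abbreviate
\[R=\frac{\Bt}{n},\qquad \rho=\frac{1-\delta^*(\cA,P)}{1-\delta}.\]
Thus $R$ bounds the number of refits of size $n$. Theorem~1 of \citet{LB24} states that for a valid test and a stable pair,
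\begin{equation}\label{eq:LB}
\bbP_P\{\hT(\cA)=1\}\le\alpha\min\left\{\rho^{R},\ \frac{\rho^{N_\ell/n}}{(1-\Bt/|\cY|)_+},\ \frac{\widetilde\rho^{\,N/n}}{(1-\Bt/|\cX|)_+}\right\},
\end{equation}
where $\widetilde\rho$ is $\rho$ with $\delta$ replaced by $(\delta+1/n)\wedge1$.

\paragraph{An example of a black-box test.} Let $N_\ell=n$, $N_u=1$ and $\alpha\le1-\delta$. Fit $\cA$ with and without the last labeled point, using a common random seed. If the two predictions at the unlabeled point are within $\epsilon$, certify with probability $\alpha/(1-\delta)$. This one-split version of the Binomial test of \citet{KB23} is valid and has power $\alpha\rho$.

\section{Main results on the budget needed to certify stability}\label{sec:main}
Let $2\le K=|\cX|\,|\cY|<\infty$, and write $\lambda_z=nP(\{z\})$. For $k=1,2$ and $v>0$ define
\[w_k(x)=\log^k\big(1+x^{-1/k}\big),\qquad F_k(v)=\sum_{z:\lambda_z>0}\lambda_z\,w_k(v\lambda_z).\]
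Each $F_k$ decreases continuously from $\infty$ to $0$, so it has a unique fixed point. Define $H$, $V$ and $\Lambda$ by
\begin{equation}\label{eq:Lambda}
F_1(H)=H,\qquad F_2(V)=V,\qquad \Lambda=\sqrt V+\Big(1-\frac Nn\Big)_+H.
\end{equation}

\begin{Theorem}\label{thm:hard}
For every $\eta>0$ there is $c=c(\alpha,\delta,\eta)>0$ such that the following holds for all $n\ge1/c$. Let $\hT$ be a valid black-box test and let $(\cA,P)$ be any stable pair. If
\begin{equation}\label{eq:range}
\frac{\Bt}{n}\le c\,\min\Big\{K+e^{c\Lambda},\ e^{cn/(N-n)_+}\Big\},
\end{equation}
where the second entry is $\infty$ for $N\le n$, then
\[\bbP_P\{\hT(\cA)=1\}\le\alpha\left(\frac{1-\delta^*(\cA,P)}{1-\delta}\right)^{N/n}+\eta.\]
If $\cA$ is deterministic, it is enough that \eqref{eq:valid} holds for deterministic algorithms.
\end{Theorem}

For the converse, let $\pi$ be a uniform permutation and $\xi$ a uniform seed, and put
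\[\iota(\cD,x)=\bbP\{|\cA(\cD_\pi;\xi)(x)-\cA((\cD_\pi)^-;\xi)(x)|>\epsilon\},\qquad \cD\in\cZ^n,\ x\in\cX.\]
Let $\mathfrak A(\delta_0)$ be the class of algorithms with $\iota\le\delta_0$ everywhere. This is the type of guarantee that \citet{SBW24} prove for bagging. The tests below are valid for all algorithms and all distributions; the class enters only in the power statement.

\begin{Theorem}\label{thm:test}
For $\eta\in(0,1)$ and $0\le\delta_0<\delta$ there is $C=C(\alpha,\delta,\delta_0,\eta)$ such that the following holds for $n\ge4$ and $N_u=0$.
\begin{itemize}
\item[(a)] If $N\ge n/2$, then for every $P$ there is a valid test with $R\le(K+e^\Lambda)^C$ that has power at least $1-\eta$ at $(\cA,P)$ for all $\cA\in\mathfrak A(\delta_0)$.
\item[(b)] If $N>n$, there is a single valid test with $R\le(nK)^{CN/(N-n)}$ that has power at least $1-\eta$ at $(\cA,P)$ for all $P$ and all $\cA\in\mathfrak A(\delta_0)$.
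\end{itemize}
\end{Theorem}

The quantities in these theorems correspond to three ways of hiding instability.
\begin{itemize}
\item \emph{The term $K$.} The algorithm may fail whenever one particular rare point is present. This is the mechanism behind \eqref{eq:LB}.
\item \emph{The term $\sqrt V$.} The data may come from a random perturbation $Q$ of $P$ that cannot be detected, and the algorithm may fail on training sets whose log-likelihood ratio in favor of $Q$ is unusually large. This log-likelihood ratio can fluctuate on the scale $\sqrt V$. With $R$ refits, a test can exceed the value attained by its own sample by only about $\log R$.
\item \emph{The term $(1-N/n)_+H$.} The mean of the log-likelihood ratio can be of order $H$. A sample of size $N<n$ supplies only a fraction $N/n$ of it, and the rest must be found by guessing.
\end{itemize}

\paragraph{Matching bounds.} Let $N_u=0$ and $\delta>0$, and fix a target power in $(\alpha/(1-\delta),1)$. Let $R^*(P)$ be the least $R$ with which some valid test attains this power at some stable pair $(\cA,P)$. For $n$ and $K$ larger than a constant, Theorems~\ref{thm:hard} and~\ref{thm:test} give
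\begin{equation}\label{eq:sharp}
\log R^*(P)\asymp\log K+\sqrt V+\Big(1-\frac Nn\Big)H\qquad\text{for every $P$ and all }\frac n2\le N\le n.
\end{equation}
The constants depend only on $\alpha$, $\delta$ and the target power. The value of the bound in Theorem~\ref{thm:hard} is also sharp at $N_\ell=n$, $N_u=1$. There the two-call test of Section~\ref{sec:background} is optimal up to $\eta+O(1/n)$ among all tests that satisfy \eqref{eq:range}.

\paragraph{Examples.} For any $v$, the fixed point of $F_k$ lies between $v$ and $F_k(v)$. The following orders of magnitude can therefore be checked by substitution.
\begin{center}
\begin{tabular}{lcc}
\toprule
$P$ & $\sqrt V$ & $H$\\
\midrule
point mass & $1$ & $1$\\
uniform, $K\le n^2$ & $K^{1/4}$ & $K^{1/2}$\\
uniform, $K\ge n^2$ & $\sqrt n\log(1+K/n^2)$ & $n\log(1+K/n^2)$\\
$P(\{z_i\})\propto i^{-s}$, fixed $s>1$, $K\ge n^{2/(2s-1)}$ & $n^{1/(4s-2)}$ & $n^{1/(2s-1)}$\\
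\bottomrule
\end{tabular}
\end{center}
Take $P$ uniform and $K=n$. One call can contain every point of $\cZ$, while there are $e^{\Theta(n)}$ unordered training sets. At $N=n$ we have $R^*=e^{\Theta(n^{1/4})}$. So an exhaustive search over points is far from sufficient, and an exhaustive search over training sets is far from necessary. For fixed $\gamma\in(0,1/2]$, we have $R^*=e^{\Theta(\sqrt n)}$ at $N=(1-\gamma)n$ and $R^*\le n^{O(1/\gamma)}$ at $N=(1+\gamma)n$.

\paragraph{Comparison with existing work.} The statistical terms of \eqref{eq:LB} are infinite once $\Bt\ge\max\{|\cX|,|\cY|\}$. For $N\le n$, Theorem~\ref{thm:hard} replaces this cutoff by $cn(|\cX||\cY|+e^{c\Lambda})$, at the price of the additive error $\eta$. It does the same for the deterministic version, Theorem~2 of \citet{LB24}. There are two regimes in which Theorem~\ref{thm:hard} does not replace \eqref{eq:LB}. The first is $N_\ell\ge(1+\gamma)n$, where Theorem~\ref{thm:test}(b) rules out any superpolynomial extension. The second is large $N_u$, since Theorem~\ref{thm:hard} counts unlabeled points as labeled. Appendix~\ref{app:ext} treats that regime for binary classification.

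Several ingredients come from earlier work. The device of altering both $\cA$ and $P$ is due to \citet{KB23}. We use the altered algorithm of \citet{LB24}, and Section~\ref{sec:case1} is a small refinement of their proof. \citet{S26} uses hidden triggers in query lower bounds for safety evaluation. Our random perturbations and their second-moment analysis follow the method of \citet{P08}. Our goodness-of-fit statistic is a variant of that of \citet{ADK15}, and \eqref{eq:sharp} is instance-by-instance in the spirit of \citet{VV17}. The roles of $H$ and $V$, and the change of measure in Lemma~\ref{lem:search}, parallel the use of information density in channel coding \citep{PPV10}. Theorem~\ref{thm:test} rests on variants of reverse hypercontractivity \citep{B82,MOS13}, which \citet{LHV20} used to obtain factors $e^{O(\sqrt n)}$ under bounded density ratios. We prove the variants that we need.

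\section{Discussion}\label{sec:discussion}
An analyst who trains on all available data needs stability at $n=N$. Our results place this case at a computational transition. The required number of refits can be stretched-exponential there, whereas it is polynomial if the training size is reduced by a fixed proportion. The degree of our polynomial grows as that proportion shrinks.

Some questions remain open. We have not tracked the constants in the exponents. For $N>n$, the logarithms of our two budgets can differ by a factor of order $\log(nK)$. Finally, the test in Theorem~\ref{thm:test}(a) uses $P$ as a reference distribution. This is what is needed to show that a bound on all valid tests cannot be extended, but a test that must have power at many distributions at once may need a larger budget.

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:proof}
Suppose that the theorem fails for some $\alpha,\delta,\eta$. Then there is a sequence of counterexamples with $c\to0$, and hence $n\to\infty$. All limits in this section are along this sequence. Writing $\mathrm{Pow}=\bbP_P\{\hT(\cA)=1\}$, we reach a contradiction by showing along a subsequence that
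\begin{equation}\label{eq:goal}
\mathrm{Pow}\le\alpha\rho^{N/n}+o(1).
\end{equation}
A test can ignore labels, so we may assume that it receives a labeled sample $\cD_N$ of size $N$.

For a permutation-invariant set $S\subseteq\cZ^n$, let $\cA_S$ agree with $\cA$ except that
\[\cA_S(\cD;\xi)(x)=1+\epsilon+\max_\pi\cA((\cD_\pi)^-;\xi)(x)\qquad\text{for }\cD\in S.\]
This algorithm is symmetric, and it is deterministic if $\cA$ is. We invoke validity only for algorithms of this form, which accounts for the last sentence of the theorem. The two predictions compared in $\delta^*(\cA_S,\cdot)$ always differ by more than $\epsilon$ when $\cD_n\in S$, and they are those of $\cA$ otherwise. Let $\cE_S$ be the event that the test, run on $\cA$, makes no call on a data set in $S$. Runs on $\cA$ and $\cA_S$ with the same data and randomness agree until the first such call. Hence
\begin{equation}\label{eq:couple}
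\{\hT(\cA)=1\}\cap\cE_S\subseteq\{\hT(\cA_S)=1\}.
\end{equation}
If $R<1$, the choice $S=\cZ^n$ gives $\mathrm{Pow}\le\alpha$. So we may assume $R\ge1$.

The following facts are proved in Appendix~\ref{app:additional}.
\begin{Lemma}\label{lem:facts}
For $k=1,2$, the function $xw_k(x)$ is increasing, subadditive and at most $1$, and
\begin{equation}\label{eq:w}
w_k(x)\asymp\frac{(1+\log_+(1/x))^k}{1\vee x}.
\end{equation}
In particular, $vF_k(v)$ is increasing. Moreover $1\lesssim H\lesssim V$, $\max\{H,V\}\le\sqrt K$, and $F_2(H)\asymp V\lesssim H\log K+\log^2K$. All implied constants are universal.
\end{Lemma}

Since $R\ge1$ and $\Lambda\le2\sqrt K$, condition \eqref{eq:range} forces
\begin{equation}\label{eq:forced}
K\to\infty,\qquad (1+\log R)\,\frac{(N-n)_+}{n}\to0.
\end{equation}
Pass to a subsequence on which $\rho\to\rho_\infty\in[1,1/(1-\delta)]$ and one of the following holds:
\begin{enumerate}
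\item[(I)] $\log K=o(\Lambda)$ and $\Lambda=O(\sqrt V)$;
\item[(II)] $\log K=o(\Lambda)$ and $\sqrt V=o(\Lambda)$;
\item[(III)] $\Lambda=O(\log K)$.
\end{enumerate}
By \eqref{eq:range}, we have $\log R=o(\Lambda)$ in cases (I) and (II), and $R=o(K)$ in case (III).

\subsection{Hidden perturbations and the cost of searching}\label{sec:tools}
A \emph{perturbation} of $P$ consists of fixed disjoint sets $G_1,\dots,G_J\subseteq\cZ$ and independent random functions $W_1,\dots,W_J$. Each $W_j$ has finitely many realizations, all bounded and satisfying
\[W_j\ge\tfrac12,\qquad W_j=1\text{ off }G_j,\qquad \int W_j\,dP=1.\]
Then $dQ=\prod_jW_j\,dP$ is a random probability distribution with $Q(G_j)=P(G_j)$. We write $\bE$ for the average over the $W_j$, and call the perturbation \emph{hidden} if
\[\chi^2\big(\bE Q^{2n+2}\,\big\|\,P^{2n+2}\big)\to0.\]
In that case the total variation distance also tends to zero. Both $\delta^*(\cA,Q)$ and its square are probabilities of events involving at most $2n+2$ draws from $Q$, and $N\le2n$ eventually. Therefore
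\begin{equation}\label{eq:hidden}
\bE\,\bbP_Q\{\hT(\cA)=1\}=\mathrm{Pow}+o(1),\qquad \bE\big(\delta^*(\cA,Q)-\delta^*(\cA,P)\big)^2\to0.
\end{equation}

For a data set $\cD$, counted with multiplicity, define
\[L_j(\cD)=\sum_{z\in\cD}\log W_j(z),\qquad \cC_j=\{\cD\in\cZ^n:\bE e^{L_j(\cD)}\le2\}.\]
The set $\cC_j$ is not random. To \emph{censor a sample to $G_j$} means to replace each point outside $G_j$ by a fixed symbol. The function $\bE e^{L_j}$ is the likelihood ratio of the censored sample under $\bE Q^n$ versus $P^n$. For a hidden perturbation, data processing and Chebyshev's inequality give $\max_jP^n(\cC_j^c)\to0$, and so
\begin{equation}\label{eq:typical}
\max_j\bE Q^n(\cC_j^c)\to0.
\end{equation}
The key lemma says that, within $\cC_j$, a test cannot raise the log-likelihood ratio of its sample by much more than $\log R$.

\begin{Lemma}\label{lem:search}
Fix $j$ and $s\ge0$. Let $t$ be any function of $(W_1,\dots,W_J)$, and let $S=\{\cD\in\cC_j:L_j(\cD)\ge t\}$. Then
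\[\bE\,\bbP_Q\{\hT(\cA)=1,\ L_j(\cD_N)\le t-s\}\le\bE\,\bbP_Q\{\hT(\cA_S)=1\}+2Re^{-s}.\]
\end{Lemma}
\begin{proof}
Let $Q'$ be $Q$ with $W_j$ replaced by $1$, so that $dQ^N=e^{L_j}\,d(Q')^N$. Summing over the calls of size $n$ in the run on $\cA$, we have
\begin{align*}
\bbP_Q\{\cE_S^c,\ L_j(\cD_N)\le t-s\}&\le e^{t-s}\,\bbE_{Q'}\sum_r\one\{\cD^{(r)}\in S\}\\
&\le e^{-s}\,\bbE_{Q'}\sum_re^{L_j(\cD^{(r)})}\one\{\cD^{(r)}\in\cC_j\}.
\end{align*}
Under $Q'$, the entire run on $\cA$ is independent of $W_j$. Averaging over $W_j$ therefore bounds each summand by $2$, and there are at most $R$ summands. Now apply \eqref{eq:couple}.
\end{proof}

To obtain the exact factor $\rho$, we need the event $\{L_j\le t\}$ to be nearly independent of the behavior of $\cA$ and of $\hT$. Choosing $j$ at random achieves this.

\begin{Lemma}\label{lem:indep}
Consider an i.i.d.\ sample from a fixed $Q$, and disjoint sets $G_1,\dots,G_J$ with $Q(G_j)\le1/2$. Let $E_j$ be an event determined by the sample censored to $G_j$, and let $E$ be any event on the same probability space. Then
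\[\frac1J\sum_{j=1}^J|\bbP(E\cap E_j)-\bbP(E)\bbP(E_j)|\le J^{-1/2}.\]
\end{Lemma}

Our last tool supplies perturbations for every $P$.

\begin{Lemma}\label{lem:blocks}
Let $v\ge4$ and $\theta\in(0,1]$. There are a perturbation $(W_\beta)$ of $P$, on disjoint sets $\beta$ called blocks, and numbers $m_k(\beta)\in(0,1]$, with the following properties for $k=1,2$. All constants are universal.
\begin{itemize}
\item[(i)] For every realization, $n\int W_\beta\log^kW_\beta\,dP\asymp m_k(\beta)$ and $|\log W_\beta|\lesssim1+\theta\log K$.
\item[(ii)] $\theta^k\big(F_k(v)-C_0\log^kK\big)\lesssim\sum_\beta m_k(\beta)\lesssim F_k(v)$.
\item[(iii)] If $Q$ is formed from any subfamily of the blocks, then $\chi^2(\bE Q^{2n+2}\|P^{2n+2})\le e^{C_0F_k(v)/v}-1$.
\end{itemize}
\end{Lemma}
Lemmas~\ref{lem:indep} and~\ref{lem:blocks} are proved in Appendices~\ref{app:indep} and~\ref{app:blocks}.

\subsection{Case (I): bounding power through fluctuations of the likelihood}
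\begin{Lemma}\label{lem:critical}
Suppose there are numbers $\sigma\to\infty$ with $\log R=o(\sigma)$ and $\sigma(N-n)_+/n\to0$, and a hidden perturbation with $J\to\infty$ and $P(G_j)\le1/2$. Suppose also that, uniformly over $j$ and over realizations,
\[n\bbE_Q\log^2W_j\asymp\sigma^2,\qquad\|\log W_j\|_\infty=o(\sigma).\]
Then $\mathrm{Pow}\le\alpha\rho+o(1)$.
\end{Lemma}
\begin{proof}
By adding observations that the test ignores, we may assume $N\ge n$. Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $L_j(\cD_n)$ under $Q$. Since $\log W_j$ vanishes off a set of probability at most $1/2$, Cauchy--Schwarz gives $\sigma_j^2\ge\frac n2\bbE_Q\log^2W_j$. Hence $\sigma_j\asymp\sigma$. Since $w\log w-w+1\lesssim w\log^2w$ for $w\ge1/2$, we also have $0\le\mu_j\lesssim\sigma^2$. The mean of $L_j(\cD_N)$ is thus $\mu_jN/n=\mu_j+o(\sigma)$, and its variance is $(1+o(1))\sigma_j^2$.

Fix $q\in(0,1/\rho_\infty)$. With $\Phi$ the standard normal distribution function, set
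\[t_j=\mu_j+\sigma_j\Phi^{-1}(q),\qquad s=\log R+\sqrt\sigma=o(\sigma),\qquad S_j=\{\cD\in\cC_j:L_j(\cD)\ge t_j\}.\]
The Berry--Esseen theorem applies with error $O(\|\log W_j\|_\infty/\sigma)$. Uniformly over $j$ and over realizations, it gives
\begin{equation}\label{eq:BE}
\bbP_Q\{L_j(\cD_n)<t_j\}\to q,\qquad\bbP_Q\{L_j(\cD_N)\le t_j-s\}\to q.
\end{equation}
Both events are determined by the sample censored to $G_j$. From now on $j$ is uniform on $\{1,\dots,J\}$, and $\bE$ averages over $j$ as well.

\emph{Step 1: the altered pair is unstable.} Let $E$ be the event that the two predictions of $\cA$ differ by at most $\epsilon$. Then
\[1-\delta^*(\cA_{S_j},Q)\le\bbP_Q\{E,\ L_j(\cD_n)<t_j\}+Q^n(\cC_j^c).\]
By Lemma~\ref{lem:indep} and \eqref{eq:hidden}--\eqref{eq:BE}, the right side converges in probability, over the choice of $(Q,j)$, to $q\rho_\infty(1-\delta)<1-\delta$. So $(\cA_{S_j},Q)$ is unstable with probability $1-o(1)$. Validity gives $\bE\,\bbP_Q\{\hT(\cA_{S_j})=1\}\le\alpha+o(1)$.

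\emph{Step 2: the test does not find the alteration.} By Lemma~\ref{lem:indep}, \eqref{eq:hidden} and \eqref{eq:BE},
\[\bE\,\bbP_Q\{\hT(\cA)=1,\ L_j(\cD_N)\le t_j-s\}=q\,\mathrm{Pow}+o(1).\]
By Lemma~\ref{lem:search} and Step 1, the left side is at most $\alpha+o(1)+2e^{-\sqrt\sigma}$. Thus $\limsup\mathrm{Pow}\le\alpha/q$, and we let $q\uparrow1/\rho_\infty$.
\end{proof}

In case (I) we have $\log K=o(\sqrt V)$, so Lemma~\ref{lem:facts} gives $H\gtrsim V/\log K$. Hence $(1-N/n)_+\le\Lambda/H\to0$. Together with \eqref{eq:forced}, this shows $N/n\to1$. So \eqref{eq:goal} follows once we check the hypotheses of Lemma~\ref{lem:critical}.

Let $\sigma_0=\min\{\sqrt V,n/(N-n)_+\}$, so that $1+\log R=o(\sigma_0)$. Choose $\omega\to\infty$ slowly enough that $\omega(1+\log R)=o(\sigma_0)$ and $\omega\log K=o(\sqrt V)$. Then $\sigma=\sigma_0/\omega$ satisfies the conditions on $\sigma$. Apply Lemma~\ref{lem:blocks} with $v=\omega V$ and $\theta=\sigma_0/\sqrt V$. By Lemma~\ref{lem:facts}, $V/\omega\le F_2(v)\le V$, and so
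\[\sum_\beta m_2(\beta)\gtrsim\theta^2V/\omega=\omega\sigma^2.\]
Since $m_2(\beta)\le1$, we can greedily form $J+1\to\infty$ disjoint groups of blocks, each with total $m_2$ in $[\sigma^2,\sigma^2+1]$. Discard the group of largest $P$-probability. Let $G_1,\dots,G_J$ be the unions of the remaining groups, and let $W_j=\prod_{\beta\subseteq G_j}W_\beta$. Then $P(G_j)\le1/2$. By (i), $n\bbE_Q\log^2W_j\asymp\sigma^2$ and
\[\|\log W_j\|_\infty\lesssim1+\sigma\omega\log K/\sqrt V=o(\sigma).\]
The perturbation is hidden by (iii), since $F_2(v)/v\le1/\omega$. This settles case (I).

\subsection{Case (II): bounding power through a shortage of observations}
\begin{Lemma}\label{lem:sub}
Suppose there are numbers $\sigma\to\infty$ with $\log R=o(\sigma)$, and a hidden perturbation with $J=1$ such that, uniformly over realizations,
\[(n-N)\,\bbE_Q\log W_1\ge\sigma,\qquad n\bbE_Q\log^2W_1=o(\sigma^2).\]
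Then $\mathrm{Pow}\le\alpha+o(1)$.
\end{Lemma}
\begin{proof}
Take $s=\sigma/3$ and $t=n\bbE_Q\log W_1-s$ in Lemma~\ref{lem:search}. By Chebyshev's inequality, the events $\{L_1(\cD_n)\ge t\}$ and $\{L_1(\cD_N)\le t-s\}$ each have $Q$-probability $1-o(1)$, uniformly. By \eqref{eq:typical}, $\delta^*(\cA_S,Q)\ge Q^n(S)\to1$ in probability. The right side of Lemma~\ref{lem:search} is therefore at most $\alpha+o(1)$. Its left side is $\mathrm{Pow}+o(1)$ by \eqref{eq:hidden}.
\end{proof}

In case (II) we have $\gamma=1-N/n>0$ and $\Lambda\sim\gamma H$. Choose $\omega\to\infty$ with $\omega(\sqrt V+\log K+\log R)=o(\gamma H)$. Apply Lemma~\ref{lem:blocks} with $v=\omega H$ and $\theta=1$, and let $W_1$ be the product over all blocks. Since $H/\omega\le F_1(v)\le H$, this perturbation is hidden and $n\bbE_Q\log W_1\gtrsim H/\omega$. Also,
\[n\bbE_Q\log^2W_1\lesssim F_2(v)\le F_2(H)\lesssim V.\]
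So Lemma~\ref{lem:sub} applies with $\sigma$ a small constant multiple of $\gamma H/\omega$. As $\rho\ge1$, this proves \eqref{eq:goal}.

\subsection{Case (III): bounding power through one rare point}\label{sec:case1}
Here $V=O(\log^2K)$ and $R=o(K)$. Let $\cL=\{z:\lambda_z\le K^{-1/2}\}$. Each point outside $\cL$ contributes at least $K^{-1/2}w_2(VK^{-1/2})\gtrsim K^{-1/2}$ to $F_2(V)=V$. Hence $|\cL|=K-o(K)$. Each $z\in\cL$ contributes at least $\lambda_zw_2(VK^{-1/2})\gtrsim\lambda_z\log^2K$. Hence $nP(\cL)=O(1)$.

Choose $M\to\infty$ with $MR=o(K)$. Fix $q\in(0,1/\rho_\infty)$ and put $u=1-q^{1/n}=O(1/n)$. For $z\in\cL$, let $Q_z$ be the mixture that returns $z$ with probability $u$ and a draw from $P$ otherwise. Let $S_z$ consist of the data sets of size $n$ that contain $z$ and have at most $M$ entries in $\cL$.

By Markov's inequality, a sample from $Q_z^n$ has more than $M$ entries in $\cL$ with probability $o(1)$, uniformly in $z$. Apart from this event, the sample lies in $S_z$ unless all $n$ points come from the component $P$. The test point comes from that component with probability $1-u$. Therefore
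\[1-\delta^*(\cA_{S_z},Q_z)\le q\,(1-\delta^*(\cA,P))+u+o(1),\]
which is eventually less than $1-\delta$. Since $Q_z^N\ge(1-u)^NP^N$, validity and \eqref{eq:couple} give
\[\bbP_P\{\hT(\cA)=1,\ \cE_{S_z}\}\le\alpha q^{-N/n}.\]
Each call lies in at most $M$ of the sets $S_z$. Averaging over $z\in\cL$ yields $\mathrm{Pow}\le\alpha q^{-N/n}+MR/|\cL|$. The last term is $o(1)$ and $N/n$ is bounded, so letting $q\uparrow1/\rho_\infty$ proves \eqref{eq:goal}. This completes the proof of Theorem~\ref{thm:hard}.

\appendix
\section{Extension to binary classification with unlimited unlabeled data}\label{app:ext}
Let $\cX=\bbR^d$ and $\cY=\{0,1\}$. When $N_u$ is unlimited, only the first term of \eqref{eq:LB} is informative. For fixed $\rho>1$, that term does not rule out high power with a constant number of refits. In fact many more are needed, unless the labels are nearly noiseless.

\begin{Theorem}\label{thm:binary}
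Let $\cX=\bbR^d$, $\cY=\{0,1\}$ and $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] There is $c=c(\alpha,\delta,\eta)>0$ such that the following holds for every $N_u$. Let $(\cA,P)$ be stable with $P_X$ nonatomic, and put $e_P=\bbE\Var(Y\mid X)$ and $\Lambda'=\sqrt{ne_P}+(n-N_\ell)_+e_P$. Every valid test with
\[R\le c\min\{e^{c\Lambda'},e^{cn/(N_\ell-n)_+}\}\]
has power at most $\alpha\rho^{N_\ell/n}+\eta$ at $(\cA,P)$.
\item[(b)] For $0\le\delta_0<\delta$ there is $C=C(\alpha,\delta,\delta_0,\eta)$ such that, for all $n$ and $N_\ell$, some valid test with
\[\max\{R,N_u\}\le\exp\big(C[\sqrt n+(n-N_\ell)_+]\big)\]
has power at least $1-\eta$ at $(\cA,P)$ for all $P$ and all $\cA\in\mathfrak A(\delta_0)$.
\end{itemize}
\end{Theorem}
For $N_\ell\le n$ and $e_P$ bounded below, the two exponents match. The proof is in Appendix~\ref{app:binary}.

\section{Proof of Lemma~\ref{lem:indep}}\label{app:indep}
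Write $q_j=Q(G_j)$ and fix $j\ne j'$. Let $f$ and $g$ be functions of one observation censored to $G_j$ and to $G_{j'}$, respectively. After subtracting constants, they vanish off these sets, so $\mathrm{Cov}(f,g)=-\bbE f\,\bbE g$. From $(\bbE f)^2\le q_j\bbE f^2$ we get $(\bbE f)^2\le2q_j\Var f$, and likewise for $g$. So the two censored observations have maximal correlation at most $2\sqrt{q_jq_{j'}}$.

For independent pairs $(U_i,U_i')$, the maximal correlation between $(U_i)_i$ and $(U_i')_i$ equals the largest maximal correlation of a single pair \citep{W75}. The same bound therefore holds for the censored samples. For any choice of signs,
\[\Var\Big(\sum_j\pm\one_{E_j}\Big)\le\frac14\Big(J+2\Big(\sum_j\sqrt{q_j}\Big)^2\Big)\le J.\]
Choose the signs of $\mathrm{Cov}(\one_E,\one_{E_j})$ and apply Cauchy--Schwarz.

\section{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}
Put $\tau=1/v$, and discard all points with $\lambda_z<1/K$. Call a remaining point \emph{heavy} if $\lambda_z\ge\tau$, and split the heavy points into blocks of size $2$. Sort the other points into classes
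\[\{z:\tau2^{-i-1}\le\lambda_z<\tau2^{-i}\},\qquad 0\le i\le\log_2K,\]
and split class $i$ into blocks of size $a_i=\lfloor2^{1+\theta i/2}\rfloor$. Points that do not fill a block are left over. Note that $\log a_i\asymp1+\theta i$.

For a block $\beta$ of size $a$, set
\[\underline\lambda=\min_{z\in\beta}\lambda_z,\qquad \kappa=\tfrac12\sqrt{\underline\lambda\,(\underline\lambda\wedge\tau)},\qquad b=\frac{a\kappa^2}{\underline\lambda}=\frac a4(\underline\lambda\wedge\tau),\qquad m_k(\beta)=b\log^ka.\]
The choice of block sizes gives $ab\le\tau$, and hence $m_k(\beta)\le1$. Independently for each block, draw $\zeta$ uniformly from $\beta$ and let
\[W_\beta(z)=1+\frac{\kappa\,(a\one\{z=\zeta\}-1)}{\lambda_z},\qquad z\in\beta.\]
Then $1/2\le W_\beta\le a$, $\int W_\beta\,dP=1$, and $\bE W_\beta(z)=1$.

\emph{Property (i).} The bound on $|\log W_\beta|$ is immediate. With $\varphi_1(w)=w\log w-w+1$ and $\varphi_2(w)=w\log^2w$, we have
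\[n\int W_\beta\log^kW_\beta\,dP=\sum_{z\in\beta}\lambda_z\varphi_k(W_\beta(z)).\]
On a heavy block, $W_\beta\in[1/2,3/2]$, where $\varphi_k(w)\asymp(w-1)^2$. The sum is then of order $\kappa^2/\underline\lambda\asymp b$. On any other block, $W_\beta(\zeta)-1\in[(a-1)/4,(a-1)/2]$, so the term $z=\zeta$ is of order $\underline\lambda a\log^ka\asymp m_k(\beta)$. The other terms are nonnegative and total $O(a\underline\lambda)$.

\emph{Property (ii).} By \eqref{eq:w}, a heavy block contributes $\asymp b$ to $F_k(v)$, and a block in class $i$ contributes $\asymp b(1+i)^k$. Since $\theta(1+i)\le1+\theta i\le1+i$, it remains to bound the contribution of the points in no block. Discarded points contribute at most $w_k(v/K)\lesssim\log^kK$, because $xw_k(x)$ is increasing. Leftover points contribute at most a constant times
\[\tau+\sum_{i\ge0}2^{1+i/2}\,\tau2^{-i}(1+i)^k\lesssim1.\]

\emph{Property (iii).} Let $(W'_\beta)$ be an independent copy of $(W_\beta)$, and put
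\[U_\beta=\sum_{z\in\beta}\lambda_z(W_\beta(z)-1)(W'_\beta(z)-1).\]
The vector $(\sqrt{\lambda_z}(W_\beta(z)-1))_{z\in\beta}$ has mean zero, squared norm at most $ab$, and covariance matrix $\Sigma\preceq bI_a$. Hence $\bE U_\beta=0$, $|U_\beta|\le ab\le1/4$, and $\bE U_\beta^2=\operatorname{tr}\Sigma^2\le ab^2\le\tau b$. Using $(2n+2)/n\le3$ and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[1+\chi^2=\bE\Big(1+\frac1n\sum_\beta U_\beta\Big)^{2n+2}\le\prod_\beta\bE e^{(2n+2)U_\beta/n}\le\exp\Big(9\tau\sum_\beta b\Big).\]
Finally, $\sum_\beta b\lesssim F_k(v)$ by (ii).

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}
Both tests build random training sets from the observed sample and check $\cA$ on each of them. The main task is to show that this search reaches any fixed set of substantial probability under the true distribution, which we now call $Q$. Constants in this appendix may depend on $\alpha,\delta,\delta_0,\eta$.

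\subsection{A general search procedure}
A training set is built from $n$ \emph{slots}. Slot $i$ has a random input $U_i$, with independent inputs across slots, and draws a point of $\cZ$ from a distribution $\sM_i$ determined by $U_i$. Write $\sM=\sM_1\otimes\dots\otimes\sM_n$ and $\sM_ih=\int h\,d\sM_i$. For $p\in(0,1]$, we say that slot $i$ has \emph{cost} at most $a_i$ under $Q$ if
\begin{equation}\label{eq:cost}
\bbE[(\sM_ih)^{-p}]\cdot\bbE_Q[h^p]\le e^{a_i}
\end{equation}
for all measurable $h$ bounded away from $0$ and $\infty$.

\begin{Lemma}\label{lem:procedure}
Fix $a\ge0$, $p\in(0,1]$ and $n$ slots. There is a procedure with $R\le e^{C/p}\log K$, where $C$ may depend on $a$, with two properties. It certifies each $\cA\in\mathfrak A(\delta_0)$ with probability at least $1-\eta/2$. It certifies with probability at most $\alpha$ whenever $(\cA,Q)$ is unstable and the slots have total cost at most $a$ under $Q$.
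\end{Lemma}
\begin{proof}
We first show that costs add, by the usual tensorization argument. For a function $h$ of two points, put
\[g(z)=\sM_1h(\cdot,z),\qquad \mu(z)=\bbE_Q[h(\cdot,z)^p],\qquad\bar\mu=\bbE_Q\mu.\]
Applying \eqref{eq:cost} to slot 2 and then Cauchy--Schwarz gives
\[\bbE[(\sM_2g)^{-p}\mid U_1]\le\frac{e^{a_2}}{\bbE_Q[g^p]}\le\frac{e^{a_2}}{\bar\mu^2}\,\bbE_Q[\mu^2g^{-p}].\]
By \eqref{eq:cost} for slot 1, the average of the right side over $U_1$ is at most $e^{a_1+a_2}/\bar\mu$. Induction extends this to $n$ slots. Letting $h$ decrease to an indicator gives
\begin{equation}\label{eq:hit}
\bbE[\sM(S)^{-p}]\le e^a/Q^n(S),\qquad S\subseteq\cZ^n.
\end{equation}

Now set
\[d=\frac{\delta-\delta_0}3,\qquad m=\Big\lceil\Big(\frac{3e^a}{\alpha d}\Big)^{1/p}\log\frac3\alpha\Big\rceil,\qquad T=\Big\lceil\frac1{2d^2}\log\frac{6mK}{\alpha\eta}\Big\rceil.\]
Keeping the inputs fixed, draw $m$ training sets independently from $\sM$. For each such $\cD$, draw $T$ independent pairs $(\pi,\xi)$, make the two corresponding calls, and estimate $\iota(\cD,x)$ for every $x$ by its empirical frequency. Certify if all the estimates are at most $\delta_0+d$. The budget is $R\le2mT$, as required. The power claim follows from Hoeffding's inequality and a union bound over at most $mK$ estimates.

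Suppose that $(\cA,Q)$ is unstable, and let $S=\{\cD:\max_x\iota(\cD,x)>\delta-d\}$. Since $\delta<\delta^*(\cA,Q)=\bbE_Q\iota(\cD_n,X)$, we have $Q^n(S)\ge d$. By \eqref{eq:hit} and Markov's inequality, $\sM(S)\ge(\alpha d/(3e^a))^{1/p}$ except with probability $\alpha/3$. Given this, some training set falls in $S$ except with probability $\alpha/3$. By Hoeffding's inequality, the first such set passes the check with probability at most $\alpha/3$.
\end{proof}

\subsection{Three kinds of slot}
For $k=1,2$, let $\psi_k(f)=(f-1)^2$ for $0\le f\le2$ and $\psi_k(f)=f\log^kf$ for $f>2$.

\begin{Lemma}\label{lem:slots}
Let $f=dQ/d\tP$ for a distribution $\tP$. Suppose that $0<p\le1/4$ and $f^p\le e$ everywhere.
\begin{itemize}
\item[(a)] Consider a slot with input $Z\sim Q$ that returns $Z$ with probability $1-4p$ and a draw from $\tP$ otherwise. Its cost is $\lesssim p^2\,\bbE_{\tP}\psi_2(f)$.
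\item[(b)] A slot with no input that returns a draw from $\tP$ has cost $\lesssim p\,\bbE_{\tP}\psi_1(f)$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) Put $u=4p$ and $\phi(h)=h^p+((1-u)h+u)^{-p}-2$. We claim that
\begin{equation}\label{eq:phi}
\phi(h)\le2pu(\sqrt h-1)\qquad\text{for all }h>0.
\end{equation}
We use $(1-u)h+u\ge h^{1-u}$. For $h\le1$, this gives
\[\frac{h\phi'(h)}p\ge h^p-(1-u)h^{u+up-p}\ge uh^p\ge u\sqrt h.\]
Integrating from $h$ to $1$, where $\phi(1)=0$, proves \eqref{eq:phi}. For $h=e^y\ge1$, it gives
\begin{equation}\label{eq:phi2}
\phi(h)\le e^{py}+e^{-p(1-u)y}-2\le puy+2(\cosh(py)-1).
\end{equation}
Comparing power series shows that $2(\cosh(py)-1)\le8p^2(e^{y/2}-1-y/2)$. As $8p^2=2pu$, we again obtain \eqref{eq:phi}.

Normalize the function $h$ in \eqref{eq:cost} so that $\bbE_{\tP}h=1$. Since $\log x\le x-1$, the logarithm of the left side of \eqref{eq:cost} is at most
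\[\bbE_Q\phi(h)=\bbE_{\tP}[f\phi(h)-pu(h-1)].\]
By \eqref{eq:phi}, the integrand is at most $pu(\sqrt h-1)(2f-1-\sqrt h)\le pu(f-1)^2$. This suffices where $f\le2$. Where $f>2$, the same bound shows that the integrand is nonpositive unless $1\le h\le4f^2$. In that range $y=\log h\le4\log f\le4/p$, so \eqref{eq:phi2} bounds the integrand by a constant times $p^2f\log^2f$.

(b) Let $p'=p/(1-p)$. H\"older's inequality bounds the left side of \eqref{eq:cost} by $(\bbE_{\tP}f^{1+p'})^{1-p}$. Between $1$ and any value of $f$, the second derivative of $x^{1+p'}$ is $\lesssim p/x$. Therefore
\[f^{1+p'}-1-(1+p')(f-1)\lesssim p(f\log f-f+1)\le p\,\psi_1(f).\]
Taking expectations under $\tP$ completes the proof.
\end{proof}

\begin{Lemma}\label{lem:spare}
Consider a slot whose input consists of $Z,Z'\sim Q$ and a coin with heads probability $\gamma\in(0,1]$, all independent. With probability $1/n$, the slot returns a uniform point of $\cZ$. Otherwise it returns $Z$ if the coin shows tails, and a uniform choice of $Z$ or $Z'$ if it shows heads. There is a universal $c_0>0$ such that, for $p=c_0\gamma/\log(nK)$, this slot has cost at most $2/n$ under every $Q$.
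\end{Lemma}
\begin{proof}
Let $\bar h$ be the uniform average of $h$, and let $g=h+\bar h/(n-1)\ge h$. Since $h\le K\bar h$, the range of $\log g$ has length at most $b=\log(nK)$. Rescale $h$ so that $A=\log g(Z)$ has mean zero, and put $A'=\log g(Z')$ and $s^2=\bbE A^2$. Then $\sM_ih=(1-1/n)e^{A^*}$, where $A^*=A$ on tails, and on heads
\[A^*=\log\frac{e^A+e^{A'}}2=\frac{A+A'}2+\log\cosh\frac{A-A'}2.\]
We have $|A^*|\le|A|\vee|A'|\le b$, and so $\bbE(A^*)^2\le2s^2$. As $\log\cosh t\gtrsim t^2/b$ for $|t|\le b$, we also have $\bbE A^*\gtrsim\gamma s^2/b$. For $c_0$ small enough, $pb\le1$ and
\[\bbE e^{-pA^*}\cdot\bbE e^{pA}\le\exp(-p\,\bbE A^*+3p^2s^2)\le1.\]
The left side of \eqref{eq:cost} is thus at most $(1-1/n)^{-p}\le e^{2/n}$.
\end{proof}

\subsection{Checking the reference distribution}
For part (a), let $\tP=(1-\frac1n)P+\frac1n\mathrm{Unif}(\cZ)$, and set $v_1=H+\log(eK)$ and $v_2=V+\log^2(eK)$.

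\begin{Lemma}\label{lem:gof}
Let $n\ge4$ and $n/2\le N\le n$. There is a check on $\cD_N$ that passes with probability at least $1-\eta/2$ under $P$. Under any $Q$, it passes with probability at most $\alpha$ unless $f=dQ/d\tP$ satisfies
\begin{equation}\label{eq:plausible}
\max_zf(z)\le CK,\qquad n\,\bbE_{\tP}\psi_k(f)\le Cv_k\quad(k=1,2).
\end{equation}
\end{Lemma}
\begin{proof}
Fix $k$. Write $v=v_k\ge1$, $\tl_z=n\tP(\{z\})$, $\nu_z=nQ(\{z\})$ and $d_z=\tl_z+1/v$. Since $1/K\le\tl_z\le\lambda_z+1/K$, Lemma~\ref{lem:facts} gives
\begin{equation}\label{eq:smooth}
\max_zw_k(v\tl_z)\lesssim v,\qquad\sum_z\tl_zw_k(v\tl_z)\le F_k(v)+w_k(v/K)\lesssim v.
\end{equation}
Consider the two quantities
\[\Gamma=\sum_z\nu_zw_k(v\tl_z),\qquad\Delta=\sum_z\frac{(\nu_z-\tl_z)^2}{d_z}.\]
Their unbiased estimators from $\cD_N=(Z_1,\dots,Z_N)$ are $\widehat\Gamma=\frac nN\sum_iw_k(v\tl_{Z_i})$ and
\[\widehat\Delta=\frac1{N(N-1)}\sum_{i\ne j}\sum_z\frac{(n\one\{Z_i=z\}-\tl_z)(n\one\{Z_j=z\}-\tl_z)}{d_z}.\]
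By \eqref{eq:smooth}, $\Var\widehat\Gamma\lesssim v\Gamma$. The Hoeffding decomposition of the U-statistic gives
\[\Var\widehat\Delta\lesssim\sum_z\frac{\nu_z(\nu_z-\tl_z)^2}{d_z^2}+\sum_z\frac{\nu_z^2}{d_z^2}.\]
We have $\nu_z/d_z\le1+\sqrt{v\Delta}$, so the first sum is at most $\Delta(1+\sqrt{v\Delta})$. The second is at most $2\sum_z(1\wedge v\tl_z)+2v\Delta$, which is $\lesssim v^2+v\Delta$ by \eqref{eq:w} and \eqref{eq:smooth}. Hence $\Var\widehat\Delta\lesssim v^2+v^{1/2}\Delta^{3/2}$.

The check passes if $\widehat\Gamma,\widehat\Delta\le C_1v$ for both values of $k$. When $Q=P$, we have $\nu_z\le2\tl_z$ and $\nu_z-\tl_z=P(\{z\})-1/K$. So $\Gamma\lesssim v$ and $\Delta\le4$, and Chebyshev's inequality gives the first claim for large $C_1$. By Chebyshev's inequality again, there is $C_2$ such that the check passes with probability at most $\alpha$ unless $\Gamma,\Delta\le C_2v$ for both $k$.

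It remains to deduce \eqref{eq:plausible} from these bounds. Since $v\lesssim\sqrt K$,
\[f(z)=\frac{\nu_z}{d_z}\cdot\frac{d_z}{\tl_z}\le(1+\sqrt{v\Delta})(1+K/v)\lesssim K.\]
The other bound follows by summing
\[\tl_z\psi_k(f(z))\lesssim\frac{(\nu_z-\tl_z)^2}{d_z}+(\nu_z+\tl_z)\,w_k(v\tl_z),\]
which we now verify. If $f(z)\le2$, the first term on the right suffices when $v\tl_z\ge1$, and the second suffices otherwise. If $f(z)>2$, write $\log f(z)=\log(\nu_z/d_z)+w_1(v\tl_z)$. Then use $\log_+^kx\lesssim x$, $\nu_z\le2(\nu_z-\tl_z)$ and $w_1^k\lesssim w_k$.
\end{proof}

\subsection{Completing the proof}
\emph{Part (a).} Discarding observations if necessary, assume $N\le n$. This does not change $\Lambda$. Use one slot from Lemma~\ref{lem:slots}(a) for each observation, and $n-N$ slots from Lemma~\ref{lem:slots}(b). Take $1/p=C_3(\log K+\Lambda)$ with $C_3$ large. If $Q$ satisfies \eqref{eq:plausible}, then $f^p\le e$, and the total cost is at most a constant times
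\[p^2v_2+p\,(1-N/n)\,v_1\lesssim1.\]
Our test certifies if the check of Lemma~\ref{lem:gof} passes and the procedure of Lemma~\ref{lem:procedure} certifies. Its power is at least $1-\eta$ by a union bound, and its budget is $R\le e^{C/p}\log K\le(K+e^\Lambda)^{C'}$. For an unstable pair $(\cA,Q)$, Lemma~\ref{lem:procedure} bounds the error by $\alpha$ if $Q$ satisfies \eqref{eq:plausible}, and Lemma~\ref{lem:gof} does so otherwise. No independence between the two steps is needed.

\emph{Part (b).} Use $n$ slots from Lemma~\ref{lem:spare} with $\gamma=\eta(N-n)/(2N)$. Their total cost is at most $2$ under every $Q$. Each coin is tossed once, and a slot needs a second observation only if its coin shows heads. If there are more than $N-n$ heads, output $0$. By Markov's inequality, this has probability at most $\eta/2$. Otherwise run the procedure of Lemma~\ref{lem:procedure}, giving distinct observations to the slots. The extra output $0$ cannot harm validity, the power is at least $1-\eta$, and $R\le e^{C/p}\log K\le(nK)^{C'N/(N-n)}$.

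\section{Proof of Theorem~\ref{thm:binary}}\label{app:binary}
\emph{Part (a).} As in Section~\ref{sec:proof}, take a sequence of counterexamples with $c\to0$, $R\ge1$ and $\rho\to\rho_\infty$. Then $1+\log R=o(\Lambda')$ and $(1+\log R)(N_\ell-n)_+/n\to0$. In particular, $ne_P\to\infty$.

The measure $\Var(Y\mid X=x)\,P_X(dx)$ is nonatomic, so $\cX$ can be split into $n^3$ cells of measure $e_P/n^3$. For each cell, let $\beta$ be its product with $\cY$. On $\beta$ set
\[W_\beta(x,y)=1\pm\tfrac12\big(y-\bbE[Y\mid X=x]\big),\]
with an independent fair sign for each cell. Then $W_\beta\in[1/2,3/2]$ and $n\int W_\beta\log^kW_\beta\,dP\asymp e_P/n^2$ for $k=1,2$. In the second-moment calculation of Appendix~\ref{app:blocks}, we now have $U_\beta=n\int(W_\beta-1)(W_\beta'-1)\,dP=\pm e_P/(4n^2)$. So $\chi^2\le e^{9/n}-1$ for every subfamily, and these perturbations are hidden.

They also preserve $P_X$. The unlabeled sample can therefore be treated as internal randomness of the test. The proofs of Lemmas~\ref{lem:search}, \ref{lem:indep}, \ref{lem:critical} and~\ref{lem:sub} do not use finiteness of $\cZ$, so these lemmas apply with $N_\ell$ in place of $N$. Along a subsequence, one of two cases holds.

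If $\Lambda'=O(\sqrt{ne_P})$, then $N_\ell/n\to1$. Put $\sigma=\min\{\sqrt{ne_P},n/(N_\ell-n)_+\}/\omega$, with $\omega\to\infty$ slowly enough that $1+\log R=o(\sigma)$. The blocks have weight $e_P/n^2$ each and total weight $ne_P\ge\omega^2\sigma^2$. Group them as in case (I) and apply Lemma~\ref{lem:critical}.

If $\sqrt{ne_P}=o(\Lambda')$, put all blocks in one group. Then $(n-N_\ell)\bbE_Q\log W_1\asymp\Lambda'$ and $n\bbE_Q\log^2W_1\asymp ne_P$, so Lemma~\ref{lem:sub} applies with $\sigma\asymp\Lambda'$.

In both cases the power is at most $\alpha\rho^{N_\ell/n}+o(1)$, a contradiction.

\emph{Part (b).} Let $Q$ be the true distribution and let $\tP=Q_X\times\mathrm{Unif}\{0,1\}$. Then $dQ/d\tP\le2$. We can draw from $\tP$ by attaching a random label to a fresh unlabeled point. Use $N_\ell\wedge n$ slots from Lemma~\ref{lem:slots}(a) and $(n-N_\ell)_+$ slots from Lemma~\ref{lem:slots}(b), with $1/p=4[\sqrt n+(n-N_\ell)_+]$. The total cost is $\lesssim np^2+(n-N_\ell)_+p\lesssim1$ under every $Q$.

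Run the procedure of Lemma~\ref{lem:procedure} with one change: evaluate each pair of fits at a fresh unlabeled point, so that each training set yields a single estimate of $\bbE_{X\sim Q_X}\iota(\cD,X)$. The proof of that lemma applies with $S=\{\cD:\bbE_{X\sim Q_X}\iota(\cD,X)>\delta-d\}$ and with $K$ replaced by $2$. The test uses $R\le2mT$ and at most $m(n+T)$ unlabeled points. Both numbers are at most $e^{C/p}$.

\section{Additional proofs}\label{app:additional}
\begin{proof}[Proof of Lemma~\ref{lem:facts}]
With $y=x^{1/k}$ we have $xw_k(x)=(y\log(1+1/y))^k$, which is increasing and at most $1$. It is subadditive because $w_k$ is decreasing. The estimate \eqref{eq:w} follows by considering $x\le1$ and $x\ge1$ separately.

From $F_k(v)\le K/v$ we get $H,V\le\sqrt K$. Subadditivity gives $F_k(1)\ge nw_k(n)\ge w_k(1)$, so $H,V\gtrsim1$. If $H\ge V$, then $H=F_1(H)\le F_1(V)\lesssim F_2(V)=V$. Thus $H\lesssim V$ in all cases.

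We next show that $F_2(H)\asymp V$. If $H\ge V$, monotonicity of $F_2(v)$ and of $vF_2(v)$ gives $V^2/H\le F_2(H)\le V$, which suffices. If $t=V/H>1$, then $F_2(H)\ge V$. For the upper bound, \eqref{eq:w} shows that $w_2(x)\lesssim w_2(tx)$ for $x\le t^{-2}$, and that $w_2(x)\lesssim(1+\log t)w_1(x)$ for $x>t^{-2}$. Hence
\[F_2(H)\lesssim F_2(V)+(1+\log t)F_1(H)=V+(1+\log t)H\le2V.\]

Finally, points with $\lambda_z<1/K$ contribute at most $w_2(H/K)\lesssim\log^2K$ to $F_2(H)$. All other points satisfy $w_2(H\lambda_z)\lesssim w_1(H\lambda_z)\log K$. Therefore $F_2(H)\lesssim H\log K+\log^2K$.
\end{proof}

\end{document}
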